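# Polynomial-Time Shared Component Analysis of Unpaired Mixtures with Arbitrary Private Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Two modalities are often modeled as linear mixtures of shared and private latent components. When their samples are unpaired, distribution matching is known to identify the shared components. That guarantee concerns the exact solution of a nonconvex problem on infinite data, and it restricts the private components. This work gives an algorithm that runs in polynomial time, uses polynomially many unpaired samples, and assumes no independence. If the fourth cumulant of the shared components is quantitatively asymmetric, the algorithm recovers 99% of them to any inverse-polynomial accuracy. An adversary may choose nearly linearly many private components, with any dependence on the shared ones. Under a further nondegeneracy condition, all shared components are recovered at the parametric rate. Every isotropic latent distribution with a bounded Poincaré constant satisfies both conditions after a small random perturbation, and a constant fraction of the components may then be private.

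## 1 Introduction

Different measurements of the same objects usually contain common information as well as information specific to each instrument. If the measurements are paired and the mixing is linear, canonical correlation analysis (CCA) extracts the common part [2, 3]. CCA is useful both because it identifies the right object and because it can be computed.

Timilsina, Shrestha and Fu [1] showed that identifiability can survive the loss of the pairing. They called the problem *unaligned shared component analysis* (unaligned SCA). Their criterion is optimized by adversarial training, with no guarantee of reaching a solution, and they leave finite samples open. This raises the question: *can the shared components be computed from unpaired data, with polynomial time and sample size, when the latent components are dependent?*

**Existing Studies.** Sturma et al. [4] apply independent component analysis (ICA) to each modality and match the resulting sources. This needs independent sources. Later identifiability results cover nonlinear models [5, 6, 7], but again describe global optima of nonconvex criteria. Efficient alignment is known for shuffled copies of a random point cloud or graph [9, 10], and for rotated copies of a random tensor [11]. These models have no arbitrary private components.

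**Contributions.** To our knowledge, this is the first polynomial-time guarantee for unaligned SCA without an independence assumption.

*(i) Recovery under arbitrary private components.* Theorem 1 places a structural condition on the $d$ shared components only. It recovers any fixed fraction of them in the presence of order $d/\log^2 d$ private components with polynomially bounded eighth moments.

*(ii) Complete identification.* Theorem 2 adds a nondegeneracy condition and recovers all shared components, with error proportional to $N^{-1/2}$ from $N$ samples. Some additional condition is necessary.

*(iii) Smoothed polynomial time.* Theorem 3 verifies both conditions for small random perturbations of any distribution in a broad nonparametric class.

**Notation.** Appendix A collects the notation.

## 2 Background

**Generative Model of Interest.** We use the model of [1]:
$$x^{(q)}=A^{(q)}z^{(q)},\qquad z^{(q)}=(c,p^{(q)}),\qquad q=1,2.\tag{1}$$
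The vector $c\in\mathbb R^d$ is shared and $p^{(q)}\in\mathbb R^{d_{\rm P}^{(q)}}$ is private. The matrices $A^{(q)}$ are unknown and have full column rank. Each $z^{(q)}$ is centered and has a nonsingular covariance. We observe $N$ independent samples of each modality and no pairs.

We may assume $\mathrm{Cov}(z^{(q)})=I$. To arrange this, whiten $c$, replace $p^{(q)}$ by its whitened linear-regression residual on $c$, and absorb both changes into $A^{(q)}$. Write
$$m=\max\{1,\,d_{\rm P}^{(1)}+d_{\rm P}^{(2)}\},\qquad M=\max_q\mathbb E\|z^{(q)}\|^8 .$$
The goal is to find matrices $\widehat Q^{(q)}$ such that both $\widehat Q^{(q)}x^{(q)}$ approximate the same $\Theta c$. For random vectors, $a\approx_\tau b$ means that $\mathbb E(\theta^\top(a-b))^2\le\tau^2$ for every unit $\theta$, on a fresh sample.

We allow one global sign between the modalities. It cannot be identified if $c$ and $-c$ have the same law, and a nonzero odd moment determines it.

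**Unaligned SCA: Existing Result and Computational Gap.** The criterion of [1] asks for whitened features $Q^{(1)}x^{(1)}$ and $Q^{(2)}x^{(2)}$ with equal distributions. A *modality variability* assumption excludes matches that involve private components. An asymmetry assumption on $c$ then makes the two features agree.

Two obstacles separate this from an algorithm. The first is a nonconvex search over rotations. The second is that the private components affect every observed coordinate. Their contribution to a moment tensor can be far larger than the signal, and it does not vanish as $N$ grows.

## 3 Proposed Approach

**Problem Formulation.** Let $T_q=\mathrm{Cum}(z^{(q)})$ and $S=\mathrm{Cum}(c)$ be the fourth cumulant tensors. For a matrix $J$, set $T[J]=T(J\cdot,J\cdot,J\cdot,J\cdot)$, so that $\mathrm{Cum}(J^\top z)=\mathrm{Cum}(z)[J]$. Given estimates $\widehat T_q$, we seek isometries $J_1,J_2$ with many columns, called *frames*, whose *residual*
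$$D=\widehat T_1[J_1]-\widehat T_2[J_2]$$
is small in the *slice norm*
$$\|T\|_{\rm s}=\max_{\|u\|=1}\|T(u,\cdot,\cdot,\cdot)\|_F .$$
For a tensor on $\mathbb R^s$, this is the spectral norm of its $s\times s^3$ unfolding. To *trim $T$ by $k$* is to restrict it to the orthogonal complement of the $k$ leading left singular vectors of that unfolding. Trimming a residual restricts both frames in the same way.

**A Convex Relaxation.** Identify $d\times d$ matrices with $\mathbb R^d\otimes\mathbb R^d$, and put $\omega=\mathrm{vec}(I)/\sqrt d$. Take $\ell+1$ copies of this space, called sites $0,\dots,\ell$. Site $j$ has a left factor $\mathsf L_j$ and a right factor $\mathsf R_j$.

Let $\mathcal K_\ell$ consist of the positive semidefinite, trace-one matrices $\rho$ on the tensor product of all sites whose marginals (partial traces) on $\mathsf L_0\mathsf L_j$ and on $\mathsf R_0\mathsf R_j$ equal $I/d^2$ for every $j\ge1$. Let $\rho_0$ be the marginal on site 0. For symmetric tensors $A,B$ with $d^2\times d^2$ unfoldings $A^\flat,B^\flat$, define
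$$\Phi(A,B)=\frac{d^2}{\ell}\sum_{j=1}^{\ell}A^\flat_{\mathsf L_0\mathsf L_j}B^\flat_{\mathsf R_0\mathsf R_j},\qquad v_\rho(A,B)=\mathrm{tr}\big(\rho\,\Phi(A,B)\big).$$
Subscripts name the factors on which a matrix acts.

Placing $\mathrm{vec}(O)/\sqrt d$ at every site, for orthogonal $O$, gives a point of $\mathcal K_\ell$ with value $\langle A[O],B\rangle$. Maximizing $v_\rho$ is therefore a semidefinite relaxation of tensor alignment. Cauchy–Schwarz and the marginal constraints give
$$|v_\rho(A,B)|\le\|A\|_F\|B\|_F .\tag{2}$$

**Identifiability Condition.** Our assumption says that no substantial rotation preserves $S$.

**Assumption 1 (Cumulant Asymmetry).** For parameters $L,K\ge1$, $\ell$ and $\delta$:

- (a) $\|S\|_{\rm s}\le L$.
- (b) $\|S\|_F^2-v_\rho(S,S)\ge\frac dK(1-\delta-\omega^\top\rho_0\omega)$ for all $\rho\in\mathcal K_\ell$.
- (c) $\|U-U'\|\le K\|S[U]-S[U']\|_{\rm s}$ for all isometries $U,U'\in\mathbb R^{d\times s}$ with $s\ge d/2$ and $\|U-U'\|_F\le\sqrt d/40$.

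At the point given by an orthogonal $O$, part (b) reads
$$\tfrac12\|S-S[O]\|_F^2\ge\tfrac dK\big(1-\delta-(\mathrm{tr}\,O/d)^2\big).$$
Thus (b) concerns large rotations and (c) concerns small ones. Theorem 3 shows that the assumption holds widely.

**Algorithm.** The inputs include $d,L,K,\ell$, a tolerated loss $\gamma$, an accuracy $\tau$, and a bound $\Lambda\ge\max\{L,\|T_1\|_{\rm s},\|T_2\|_{\rm s}\}$. Set
$$k_0=16m\lceil\log_2(\Lambda+1)\rceil,\quad r=m+2k_0,\quad k_1=\lceil(1300KL)^2r\rceil,\quad \eta_0=\frac{10^{-5}}{LK^2}.$$

*Step 0 (Whiten).* Compute a whitening matrix $\widehat W_q$ on the range of each sample second-moment matrix. Let $\widehat T_q$ be the empirical fourth moment of $\widehat W_qx^{(q)}$ minus that of a standard Gaussian.

*Step 1 (Clean).* Start with the whole whitened space $\mathcal V_q$. While the restriction of $\widehat T_q$ to $\mathcal V_q$ has slice norm above $5L$, trim it by $16m$.

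*Step 2 (Align globally).*

1. Choose a partial isometry $F_q:\mathbb R^d\to\mathcal V_q$ of maximal rank.
2. Maximize $v_\rho(\widehat T_1[F_1],\widehat T_2[F_2])$ over $\mathcal K_\ell$, to within 1.
3. Reshape a leading eigenvector of $\rho_0$ into a matrix, and let $\widehat O$ be its polar factor.
4. Let $J_1,J_2$ be the restrictions of $F_1\widehat O$ and $F_2$ to the subspace on which both are isometric.
5. Trim the residual by $\lfloor\gamma d/2\rfloor$ and set $\eta=\eta_0$.

*Step 3 (Refine).* For skew-symmetric $\Omega$ on $\mathcal V_2$, let $\mathcal L(\Omega)=\frac{d}{dt}\widehat T_2[e^{t\Omega}J_2]\big|_{t=0}$. Solve, to within $\eta$, the convex problem
$$\min_{\Omega,D'}\|D-\mathcal L(\Omega)-D'\|_F\quad\text{subject to}\quad\|\Omega\|\le13K\eta,\quad \|D'\|_{\rm s}\le\eta/8.\tag{3}$$
Replace $J_2$ by $e^\Omega J_2$, trim the new residual by $k_1$, and halve $\eta$. Repeat while $\eta>\tau/(4K)$.

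The output is $\widehat Q^{(q)}=J_q^\top\widehat W_q$. The number of arithmetic operations is polynomial in the input size, $d^\ell$ and $\log(1/\tau)$.

**Theorem 1.** *For all $L,K\ge1$ and $\gamma\in(0,1/4]$ there are $\delta_0,\varepsilon_0,C_0>0$ with the following property. Let $c$ satisfy Assumption 1 with $\delta\le\delta_0$, and let $p^{(1)},p^{(2)}$ be arbitrary. Suppose that $\tau,\beta\in(0,1)$ and*
$$m\log(2\Lambda)\log(2/\tau)\le\varepsilon_0d,\qquad N\ge\frac{C_0\Lambda^2M}{\beta\tau^2}.$$
*Then, with probability at least $1-\beta$, the output has $s\ge(1-\gamma)d$ rows and*
$$H^\top\widehat Q^{(1)}x^{(1)}\approx_\tau\Theta c,\qquad H^\top\widehat Q^{(2)}x^{(2)}\approx_\tau\pm\Theta c$$
*for an isometry $H$ with at least $s-m$ columns and a matrix $\Theta$ with orthonormal rows.*

So the two outputs are the same shared features, except in at most $m$ unknown directions. One may always take $\Lambda=L+4\sqrt M$. Hence $m$ may be of order $d/\log^2d$ whenever $M$ and $1/\tau$ are polynomial in $d$. Appendix B contains the proof.

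## 4 Complete Identification via Nondegeneracy and Smoothing

No method recovers all of $c$ under arbitrary private components. Let $c=(c',c'')$ have a density, and let $p$ be a conditionally independent copy of $c'$ given $c''$. Observe $x^{(1)}=(c',c'',p)$ and $x^{(2)}=(c',c'')$. The same two laws arise when the shared vector is $(p,c'')$ and the private vector is $c'$. The next assumption excludes such imitation.

**Nondegenerate Private Components.** Put $z=(c,p^{(1)},p^{(2)})$.

**Assumption 2 (No Imitation).** For some $\kappa\in(0,1]$, every vector $h$ and every isometry $U\in\mathbb R^{d\times s}$ with $s\ge d/2$ satisfy
$$\|\mathrm{Cum}(h^\top z,\,U^\top c,\,U^\top c,\,U^\top c)\|_F\ge\kappa\|h\|.$$

The features that are already aligned can then be used to find the missing ones.

*Step 4 (Complete).* Form the linear map
$$\mathcal F(u,v)=\widehat T_1(u,J_1,J_1,J_1)-\widehat T_2(v,J_2,J_2,J_2).$$
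Collect the right singular vectors of its $d$ smallest singular values in a matrix with blocks $B_1,B_2$. Replace $J_q$ by the polar factor of $B_q$.

Set $\gamma=1/4$ and $\Xi=5000K\Lambda^3/\kappa^2$. After Steps 0–2, run *cycles*. A cycle starting at scale $\eta$ performs $\lceil\log_2(2\Xi)\rceil$ rounds of Step 3 and then Step 4. If its starting scale was at most $\tau$, output the result. Otherwise, restrict the frames to $\{\theta:J_q\theta\in\mathcal V_q,\ q=1,2\}$ and start the next cycle at half that scale.

**Theorem 2.** *For all $L,K\ge1$ there are $\delta_0,\varepsilon_0,C_0>0$ with the following property. Let Assumptions 1 and 2 hold with $\delta\le\delta_0$. Suppose that $\tau,\beta\in(0,1)$ and*
$$m\log(2\Lambda)\log(2\Lambda/\kappa)\le\varepsilon_0d,\qquad N\ge\frac{C_0\Lambda^8M}{\beta\kappa^4\tau^2}.$$
*Then, with probability at least $1-\beta$, there is an orthogonal $\Theta\in\mathbb R^{d\times d}$ such that*
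$$\widehat Q^{(1)}x^{(1)}\approx_\tau\Theta c,\qquad\widehat Q^{(2)}x^{(2)}\approx_\tau\pm\Theta c .$$

The condition on $m$ no longer involves $\tau$, so the error decreases as $N^{-1/2}$. Appendix C contains the proof.

**Smoothed Latent Distributions.** Let $z_0\in\mathbb R^n$ be centered with identity covariance and $\|\mathrm{Cum}(z_0)\|_{\rm s}\le L_0$. This class contains all independent sources with bounded kurtosis. It also contains every isotropic law with Poincaré constant $C_{\rm P}$, with $L_0=6C_{\rm P}$ (Appendix D.4). Examples are well-conditioned strongly log-concave laws and Lipschitz images of Gaussians.

The class includes the standard Gaussian, which is not identifiable, so some perturbation is needed. We add a small amount of Gaussian-mixture noise with random covariances.

Let $G=24^{-1/2}\sum_\pi Z^\pi$, where $Z$ is an order-four tensor with independent $\mathcal N(0,1)$ entries and $\pi$ ranges over the permutations of its indices. The tensor $G$ is drawn once and is unknown to the algorithm. For each sample, independently of $z_0$, draw $g$ uniformly from $\{\pm1\}^n$ and set
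$$\xi\mid g\sim\mathcal N\Big(g,\ I+\alpha\sum_{i\ne j}g_ig_j\,G(e_i,e_j,\cdot,\cdot)\Big),\qquad z=\frac{z_0+\sigma\xi}{\sqrt{1+2\sigma^2}}.\tag{4}$$
Here $\alpha=\alpha_0n^{-3/2}$ for a small absolute constant $\alpha_0$. The first $d$ coordinates of $z$ form $c$, and the others are divided between $p^{(1)}$ and $p^{(2)}$.

**Theorem 3.** *For all $L_0$ and $\sigma\in(0,1]$ there are $L,K,\kappa$ such that the following holds. For every $\delta>0$ there are $\ell$ and $d_0$ such that, if $d_0\le d\le n\le2d$, then with probability $1-O(e^{-d})$ over $G$ the law (4) is well defined and isotropic, $\|\mathrm{Cum}(z)\|_{\rm s}\le L$, and Assumptions 1 and 2 hold.*

Appendix D contains the proof. With $n=d$, Theorem 1 allows the private components to be chosen after seeing $G$. With $\Lambda=L$, Theorem 2 gives the following.

**Corollary 1.** *Fix $L_0$ and $\sigma$. There is $\varepsilon>0$ such that, for large $d$ and $m\le\varepsilon d$, the following holds for every $z_0$ as above, with probability $1-O(e^{-d})$ over $G$. For all mixing matrices of full column rank, all shared components of (4) are recovered to accuracy $\tau$, with probability $1-\beta$, in polynomial time from $O(M/(\beta\tau^2))$ unpaired samples.*

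If $z_0$ has a bounded Poincaré constant, then $M=O(d^4)$.

## 5 Related Works

*Identifiability without Pairs.* Our conditions are not comparable with those of [1]. Theorem 1 drops modality variability, but it needs quantitative asymmetry and a small private dimension. Syrota et al. [7] prove consistency of global minimizers for a nonlinear alignment problem and leave optimization and rates open. An unpaired version of CCA is studied in [8]. Ribot et al. [21] relax the independence needed for single-modality ICA.

*Efficient Alignment.* The algorithms of [9, 10] match two noisy observations of the same random objects. Those of [11] test random tensors for orthogonal equivalence, a problem that is at least as hard as graph isomorphism in the worst case. Here the samples are independent, and the two tensors agree only on unknown subspaces.

*Origins of the Techniques.* The relaxation combines the extension hierarchy of Doherty, Parrilo and Spedalieri [12] with marginal constraints of the kind used by Naor, Regev and Vidick [13]. Gaining a large constant by lifting to many sites comes from work on tensor PCA [14, 15]. Our noise bound rests on an inequality of Haagerup and Thorbjørnsen [16]. Trimming is modeled on spectral filtering in robust statistics [17], with directions removed in place of samples. The models follow smoothed analysis [18, 19] and semirandom analysis [20].

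## 6 Conclusion

Unaligned SCA can be solved with polynomial time and sample size without independence. Asymmetry of the shared components suffices to recover most of them against arbitrary private components. After a small perturbation, a broad class of latent laws admits complete recovery.

**Limitations.** The private components must be a small fraction of the total. The exponent $\ell$ is a large constant that grows as $\sigma$ decreases, so the algorithm is theoretical, and we report no experiments. Assumption 2 excludes private components that are exactly independent of $c$, although Theorem 1 covers them. The mixing is linear.

---

# Supplementary Material

## A Notation and Basic Facts

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is Frobenius. An isometry has orthonormal columns, and a contraction has spectral norm at most 1. The letter $C$ denotes absolute constants. On $\mathbb R^s$ we have $\|T\|_{\rm s}\le\|T\|_F\le\sqrt s\|T\|_{\rm s}$.

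**Lemma 1.** *Let $T$ be a symmetric tensor of order four.*

*(i) For contractions $A,B$,*
$$\|T[A]-T[B]\|_{\rm s}\le4\|T\|_{\rm s}\|A-B\|,\qquad\|T[A]-T[B]\|_F\le4\|T\|_{\rm s}\|A-B\|_F .$$

*(ii) If $P$ is an orthogonal projector of corank at most $r$, then $\|T-T[P]\|_F\le2\sqrt r\|T\|_{\rm s}$.*

*(iii) If $T=T'+T''$, then trimming $T$ by $k$ leaves slice norm at most $\|T'\|_{\rm s}+\|T''\|_F/\sqrt{k+1}$.*

*Proof.* Unfolding gives $\|T(A_1,\dots,A_4)\|_{\rm s}\le\|T\|_{\rm s}\prod_i\|A_i\|$. The same bound holds for the Frobenius norm if any one $\|A_i\|$ is replaced by $\|A_i\|_F$. Changing one slot at a time proves (i). It also proves (ii), where the four resulting terms are mutually orthogonal. Part (iii) is Weyl's inequality for the $(k+1)$th singular value. ∎

**Lemma 2.** *If isometries $A,B$ satisfy $\|A-B\|\le a\le1/4$, then $e^\Omega A=B$ for a skew-symmetric $\Omega$ with $\|e^\Omega-I\|\le4a$ and $\|\Omega\|\le2\pi a$.*

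*Proof.* Put $Y=BA^\top+(I-BB^\top)(I-AA^\top)$. Then
$$Y-I=(B-A)A^\top-B(B-A)^\top(I-AA^\top),$$
so $\|Y-I\|\le2a$. Since $YA=B$ and $Y^\top B=A$, the polar factor $R$ of $Y$ satisfies $RA=B$. Also $\|R-Y\|\le2a$, so $\|R-I\|\le4a$. Take $\Omega=\log R$. ∎

## B Proof of Theorem 1

We first bound the sampling error. The rest of the proof is deterministic and follows Steps 1–3.

### B.1 Sampling error

Let $\widehat\Sigma_q$ and $\widehat{\mathcal M}_q$ be the empirical second and fourth moments of $z^{(q)}$, and put $\mathcal M_q=\mathbb E\widehat{\mathcal M}_q$. By Chebyshev's inequality, with probability at least $1-\beta$, for both $q$,
$$\|\widehat\Sigma_q-I\|_F\le\frac{2M^{1/4}}{\sqrt{\beta N}},\qquad\|\widehat{\mathcal M}_q-\mathcal M_q\|_F\le\frac{2M^{1/2}}{\sqrt{\beta N}}.$$

The matrix $\widehat W_qA^{(q)}$ equals $\widehat\Sigma_q^{-1/2}$ up to an orthogonal factor, which we absorb into the coordinates. The dimension of $z^{(q)}$ is at most $M^{1/4}$, so $\|\mathcal M_q\|_{\rm s}\le\Lambda+3M^{1/8}$. The argument of Lemma 1(i) now gives
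$$\|\widehat T_q-T_q\|_F\le\nu,\qquad\|\widehat W_qA^{(q)}-I\|\le\nu,\qquad\nu:=C\Lambda\sqrt{M/(\beta N)}.\tag{5}$$
For large $C_0$, we have $\nu\le\eta/2$ at every scale $\eta$ that the algorithm reaches.

Let $\iota_q$ be the isometry from $\mathbb R^d$ onto the shared subspace $\mathcal S_q$. Thus $\iota_q^\top z^{(q)}=c$ and $T_q[\iota_q]=S$.

### B.2 Cleaning

The subspace $\mathcal V_q\cap\mathcal S_q$ always has codimension at most $m$ in $\mathcal V_q$. On it, $\widehat T_q$ has slice norm at most $L+\nu\le2L$. By Lemma 1(ii)–(iii), one trimming turns a slice norm $a$ into at most $2L+a/2$. Step 1 therefore stops within $\lceil\log_2(\Lambda+1)\rceil$ rounds and removes at most $k_0$ dimensions.

Put
$$\mathcal W=\{w\in\mathbb R^d:\iota_1w\in\mathcal V_1,\ \iota_2w\in\mathcal V_2\}.$$
The codimension of $\iota_q\mathcal W$ in $\mathcal V_q$ is at most $d_{\rm P}^{(q)}+k_0$. These two codimensions sum to at most $r$.

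### B.3 Global alignment

The subspace $\{\theta\in\mathrm{range}(F_q^\top):F_q\theta\in\mathcal S_q\}$ has codimension at most $k_0+m\le r$ in $\mathbb R^d$. On it, $\iota_q^\top F_q$ is isometric. Extend this restriction to an orthogonal matrix $O_q$. By Lemma 1(ii),
$$\|\iota_q^\top F_q-O_q\|_F\le2\sqrt r,\qquad\|\widehat T_q[F_q]-S[O_q]\|_F\le\nu+12L\sqrt r\le13L\sqrt r.\tag{6}$$
By (2), the objective of Step 2 is within $78L^2\sqrt{rd}$ of $v_\rho(S[O_1],S[O_2])$ throughout $\mathcal K_\ell$.

Apply $X\mapsto O_1XO_2^\top$ at every site. This preserves $\mathcal K_\ell$ and turns the latter objective into $v_\rho(S,S)$, whose maximum is $\|S\|_F^2$. The transformed solution $\rho'$ therefore satisfies
$$\|S\|_F^2-v_{\rho'}(S,S)\le157L^2\sqrt{rd}.$$
Assumption 1(b) gives
$$\omega^\top\rho'_0\omega\ge1-\delta',\qquad\delta':=\delta+157KL^2\sqrt{r/d}.$$

The second eigenvalue of $\rho_0'$ is at most $\delta'$. Its leading unit eigenvector thus has squared inner product at least $1-2\delta'$ with $\omega$. In the original coordinates, the leading eigenvector $X$ satisfies
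$$\|\sqrt dX\mp O_1^\top O_2\|_F\le2\sqrt{\delta'd}.$$
In the case of a negative inner product, replace $(\iota_2,O_2)$ by $(-\iota_2,-O_2)$. All tensor identities persist, and now $\iota_2^\top z^{(2)}=-c$. This is the sign in the theorem.

The polar factor is a nearest orthogonal matrix, so $\|\widehat O-O_1^\top O_2\|_F\le4\sqrt{\delta'd}$. Put $\zeta=4\sqrt{r/d}+4\sqrt{\delta'}$. Before trimming, the frames have at least $d-r$ columns. By (6) and Lemma 1(i),
$$\|\iota_1^\top J_1-\iota_2^\top J_2\|_F\le\zeta\sqrt d,\qquad\|D\|_F\le26L\sqrt r+16L\sqrt{\delta'd}\le7L\zeta\sqrt d .$$
After trimming, $\|D\|_{\rm s}\le10L\zeta/\sqrt\gamma$. For small $\delta_0$ and $\varepsilon_0$, Step 3 therefore starts with
$$\|D\|_{\rm s}\le\eta\le\eta_0,\qquad\|\iota_1^\top J_1-\iota_2^\top J_2\|_F\le\sqrt d/50 .\tag{7}$$

### B.4 Refinement

There are $O(\log(2K/\tau))$ rounds, and each removes $k_1$ columns. For small $\varepsilon_0$, the number $s$ of columns always satisfies $s\ge(1-\gamma)d\ge d/2+r$.

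We show by induction that $\|D\|_{\rm s}\le\eta$ at every scale. A round changes $J_2$ by at most $13K\eta\sqrt d$ in Frobenius norm. These changes sum to at most $26K\eta_0\sqrt d$, so the second quantity in (7) stays below $\sqrt d/40$.

Let $H$ be any isometry onto a subspace of codimension at most $r$ that each $J_q$ maps into $\mathcal S_q$. Write $J_qH=\iota_qU_q$. Then $D[H]$ is within $2\nu$ of $S[U_1]-S[U_2]$. Assumption 1(c) yields
$$\|U_1-U_2\|\le K(\eta+2\nu)\le2K\eta.\tag{8}$$

Choose $H$ with range $\{\theta:J_q\theta\in\iota_q\mathcal W,\ q=1,2\}$, which is allowed by B.2. Both $\iota_2U_1$ and $\iota_2U_2$ then have range in $\mathcal V_2$. Lemma 2 gives a skew-symmetric $\Omega^*$ on $\mathcal V_2$ with
$$e^{\Omega^*}J_2H=\iota_2U_1,\qquad\|\Omega^*\|\le13K\eta,\qquad\|e^{\Omega^*}-I\|\le8K\eta .$$

Let $D^*=\widehat T_1[J_1]-\widehat T_2[e^{\Omega^*}J_2]$. The two population tensors cancel exactly on the range of $H$, so $\|D^*[H]\|_F\le2\nu$. Lemma 1(i) gives $\|D^*\|_{\rm s}\le\eta+160KL\eta$. Lemma 1(ii) then gives
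$$\|D^*\|_F\le323KL\sqrt r\,\eta.\tag{9}$$
This is the key estimate. The effect of the private components is proportional to the current scale $\eta$, so it creates no error floor.

For every $\|\Omega\|\le13K\eta$, Taylor's theorem gives
$$\|\widehat T_2[e^\Omega J_2]-\widehat T_2[J_2]-\mathcal L(\Omega)\|_{\rm s}\le8\|\Omega\|^2\cdot5L\le\eta/8.\tag{10}$$
Take $\Omega=\Omega^*$ in (3), with $D'$ equal to its Taylor remainder. By (9), the solution computed in Step 3 has objective value at most $324KL\sqrt r\,\eta$.

Now apply (10) to the computed $\Omega$. The updated residual is the sum of a tensor of slice norm at most $\eta/4$ and a tensor of Frobenius norm at most $324KL\sqrt r\,\eta$. Trimming by $k_1$ leaves slice norm at most $\eta/2$. This closes the induction.

At termination, choose $H$ with range $\{\theta:J_q\theta\in\mathcal S_q,\ q=1,2\}$, which has codimension at most $m$. By (8), $\|U_1-U_2\|\le\tau/2$. Moreover,
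$$H^\top J_1^\top z^{(1)}=U_1^\top c,\qquad H^\top J_2^\top z^{(2)}=\pm U_2^\top c .$$
Together with (5), this proves the theorem with $\Theta=U_1^\top$. ∎

## C Proof of Theorem 2

Let $\mathcal G=\{(\iota_1w,\iota_2w):w\in\mathbb R^d\}$. Apply Assumption 2 to $u^\top z^{(1)}\mp v^\top z^{(2)}$, with the sign from B.3. For every isometry $U\in\mathbb R^{d\times s}$ with $s\ge d/2$, this gives
$$\|T_1(u,\iota_1U,\iota_1U,\iota_1U)-T_2(v,\iota_2U,\iota_2U,\iota_2U)\|_F\ge\kappa\,\mathrm{dist}((u,v),\mathcal G).$$

Suppose Step 4 is reached at scale $\eta$, and take $H$ as at the end of B.4. Restrict the three free slots of $\mathcal F$ to the range of $H$. Replacing $U_2$ by $U_1$ costs at most $6K\Lambda\eta\|v\|$, by (8). Hence
$$\|\mathcal F(u,v)\|_F\ge\kappa\,\mathrm{dist}((u,v),\mathcal G)-7K\Lambda\eta\|(u,v)\|.\tag{11}$$

**The frames are nearly shared.** For unit $\theta$, the tensor $\mathcal F(J_1\theta,J_2\theta)=D(\theta,\cdot,\cdot,\cdot)$ has norm at most $\eta$. By (11), the pair $(J_1\theta,J_2\theta)$ is within $a:=11K\Lambda\eta/\kappa$ of $\mathcal G$. Thus $\|J_q-\iota_q\bar U\|\le a$ for the contraction $\bar U=(\iota_1^\top J_1+\iota_2^\top J_2)/2$.

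**Step 4 finds $\mathcal G$.** Substituting $\iota_q\bar U$ for $J_q$ would make $\mathcal F$ vanish on $\mathcal G$. So $\mathcal F$ has norm at most $6\Lambda a+2\nu\le7\Lambda a$ on $\mathcal G$. By the min–max principle, the same bound holds on the $d$-dimensional subspace selected in Step 4. By (11), every unit vector in that subspace is within
$$b:=84K\Lambda^2\eta/\kappa^2$$
of $\mathcal G$.

Projecting its basis onto $\mathcal G$ gives a $d\times d$ matrix $X$ with singular values in $[1-b,1]$ and $\|\sqrt2B_q-\iota_qX\|\le\sqrt2b$. Let $\Theta^\top$ be the polar factor of $X$. Then $\|\sqrt2B_q-\iota_q\Theta^\top\|\le3b$, and the new frames satisfy
$$\|J_q-\iota_q\Theta^\top\|\le6b.\tag{12}$$

**The cycles contract.** After restriction to $\mathcal V_1,\mathcal V_2$, the frames have at least $d-r$ columns. By (12),
$$\|D\|_{\rm s}\le48\Lambda b+2\nu\le\Xi\eta,\qquad\|\iota_1^\top J_1-\iota_2^\top J_2\|_F\le12b\sqrt d\le\Xi\eta\sqrt d .$$
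By the choice of the number of rounds, $\Xi\eta$ is at most half the starting scale of the cycle. So (7) holds for the next cycle.

Columns lost in one cycle are restored before the next. Thus B.4 only needs enough columns for $\lceil\log_2(2\Xi)\rceil$ rounds, which the hypothesis on $m$ provides.

The smallest scale reached is at least $\min\{\eta_0,\tau/2\}/(4\Xi)$. The hypothesis on $N$ therefore ensures $\nu\le\eta/2$ throughout. In the last cycle $6b\le\tau/2$, and (5) and (12) finish the proof. ∎

## D Proof of Theorem 3

Standard net bounds for Gaussian matrices and tensors give, with probability $1-O(e^{-n})$,
$$\max_{\|u_i\|=1}|G(u_1,u_2,u_3,u_4)|\le C\sqrt n,\qquad\|G^\flat\|\le Cn,\qquad\|G\|_{\rm s}\le Cn^{3/2}.\tag{13}$$

### D.1 The perturbed cumulant

By (13), the sum over $i\ne j$ in (4) has spectral norm at most $Cn^{3/2}$ for every $g$. So $\xi$ is well defined for small $\alpha_0$. Its covariance is $2I$, and $z$ is isotropic.

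Given $g$, the variable $u^\top\xi$ is Gaussian with mean $X=u^\top g$ and some variance $V$. Its fourth cumulant is $\mathrm{Cum}(X)+6\,\mathrm{Cov}(X^2,V)+3\,\mathrm{Var}(V)$, which equals
$$-2\sum_iu_i^4+12\alpha G(u,u,u,u)-12\alpha\sum_iu_i^2G(e_i,e_i,u,u)+6\alpha^2\sum_{i\ne j}G(e_i,e_j,u,u)^2 .$$

The last two terms are small. The third is the symmetrization of $-12\alpha\,\delta_{ij}G_{iiab}$. By (13), each one-slot unfolding of this tensor has spectral norm at most $C\alpha n$. The fourth is the symmetrization of $6\alpha^2G^\flat PG^\flat$ for a projector $P$. Its one-slot unfoldings have norm at most $6\alpha^2\sqrt n\|G^\flat\|^2$. Both bounds are $O(n^{-1/2})$.

Cumulants add over independent vectors, so
$$\mathrm{Cum}(z)=B+\mu G+E,\qquad\|B\|_{\rm s}\le L_0+2,\qquad\|E\|_{\rm s}\le Cd^{-1/2}.\tag{14}$$
Here $B$ does not depend on $G$, and $\mu=\mu_0d^{-3/2}$ with $\sigma^4/C\le\mu_0\le1$. Both $\mathrm{Cum}(z)$ and $B+\mu G$ thus have slice norm at most $L:=L_0+C$. This proves Assumption 1(a).

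### D.2 Assumption 1(b)

In this subsection all tensors are restricted to $\mathbb R^d$. Take $d$ so large that $d\ge\ell$ and $d^{2(\ell+1)}\le e^d$. Write $\|X\|_{(d)}=(\mathbb E\|X\|^d)^{1/d}$. We allow arbitrary $d^2\times d^2$ matrices as arguments of $\Phi$ and $v_\rho$.

We use the following case of [16, Theorem 3.3].

*Let $\|\sum a_i^*a_i\|\le1$ and $\|\sum a_ia_i^*\|\le1$. Let $Y_i$ be independent $d\times d$ matrices with independent centered complex Gaussian entries of variance $1/d$. Then $X=\sum a_i\otimes Y_i$ satisfies $\mathbb Ee^{tX^*X}\preceq e^{4t+4t^2/d}I$ for $0\le t\le d/2$.*

If $X$ has size at most $e^d$, taking traces at $t=d/2$ gives $\mathbb E\|X\|^d\le\mathbb Ee^{d\|X\|^2/2}\le e^{4d}$. Taking real parts, we obtain for real $a_i$ and independent standard real Gaussian matrices $Z_i$,
$$\Big\|\sum a_i\otimes Z_i\Big\|_{(d)}\le C\sqrt d\,\max\Big\{\Big\|\sum a_ia_i^\top\Big\|,\Big\|\sum a_i^\top a_i\Big\|\Big\}^{1/2}.\tag{15}$$

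**Fluctuations.** Fix a real $d^2\times d^2$ matrix $Y$. Let $Z_{bb'}=Z(\cdot,e_b,\cdot,e_{b'})$ act on $\mathsf R_0$. Then
$$\sum_jY_{\mathsf L_0\mathsf L_j}Z^\flat_{\mathsf R_0\mathsf R_j}=\sum_{b,b'}a_{bb'}\otimes Z_{bb'},\qquad a_{bb'}=\sum_jY_{\mathsf L_0\mathsf L_j}(e_be_{b'}^\top)_{\mathsf R_j}.$$
The sum $\sum_{b,b'}(e_be_{b'}^\top)_{\mathsf R_j}(e_{b'}e_b^\top)_{\mathsf R_k}$ equals $dI$ if $j=k$. Otherwise it is the swap of the two factors. Both norms on the right of (15) are therefore at most $(\ell d+\ell^2)\|Y\|^2$.

The same reasoning applies to each $Z^\pi$, and with left and right exchanged. Hence
$$\|\Phi(Y,G)\|_{(d)},\ \|\Phi(G,Y)\|_{(d)}\le Cd^3\|Y\|/\sqrt\ell.\tag{16}$$

Let $G'$ be an independent copy of $G$. Then $G_\pm=(G\pm G')/\sqrt2$ are also independent copies, and
$$\Phi(G,G)-\Phi(G',G')=\Phi(G_+,G_-)+\Phi(G_-,G_+).$$
Jensen's inequality, (16) and $\|G^\flat\|_{(d)}\le Cd$ give
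$$\|\Phi(G,G)-\mathbb E\Phi(G,G)\|_{(d)}\le Cd^4/\sqrt\ell.\tag{17}$$
By Markov's inequality, each bound in (16)–(17) holds for the spectral norm with probability $1-e^{-d}$, after enlarging $C$.

**The mean.** The matrix $\mathbb E[G^\flat_{\mathsf L_0\mathsf L_j}G^\flat_{\mathsf R_0\mathsf R_j}]$ is a sum over the 24 pairings of left indices with right indices. The four that pair row indices with row indices sum to $d^2(\varphi_j+\psi_j)(\varphi_j+\psi_j)^\top$, where
$$\varphi_j=\omega_{\mathsf L_0\mathsf R_0}\otimes\omega_{\mathsf L_j\mathsf R_j},\qquad\psi_j=\omega_{\mathsf L_0\mathsf R_j}\otimes\omega_{\mathsf L_j\mathsf R_0}.$$
Each of the other twenty has spectral norm at most $d$.

Let $P_j=(\omega\omega^\top)_{\mathsf L_0\mathsf R_j}$. For $j\ne k$ we have $\|P_jP_k\|=1/d$, so $\|\sum_{j\ge1}P_j\|\le1+\ell/d\le2$. Also,
$$(\varphi_j+\psi_j)(\varphi_j+\psi_j)^\top\preceq(1+\ell^{-1/2})P_0+(1+\ell^{1/2})P_j .$$
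Average over $j$ and use (17). Simultaneously for all $\rho\in\mathcal K_\ell$,
$$v_\rho(G,G)\le d^4\big(\omega^\top\rho_0\omega+C/\sqrt\ell\big).\tag{18}$$

Let $\rho^I$ be the point given by $O=I$, so that $v_{\rho^I}$ is the tensor inner product. Since $\mathbb E\|G\|_F^2\ge d^4$, applying (17) at $\rho^I$ gives
$$\|G\|_F^2\ge d^4(1-C/\sqrt\ell).\tag{19}$$

**The base tensor.** Write $B^\flat=Y+Y'$, where $Y$ keeps the eigenvalues of modulus at most $t=\ell^{1/4}L/\sqrt d$. The nuclear norm of $Y'$ is at most $\|B\|_F^2/t\le L^2d/t$. By the marginal constraints, $|v_\rho(Y',G)|$ is at most this nuclear norm times $\|G^\flat\|$. With (16),
$$|v_\rho(B,G)|\le\frac{Cd^3t}{\sqrt\ell}+\frac{CL^2d^2}{t}\le CLd^{5/2}\ell^{-1/4}.\tag{20}$$
The same bound holds for $v_\rho(G,B)$ and for $\langle B,G\rangle=v_{\rho^I}(B,G)$.

Now expand $\|S\|_F^2-v_\rho(S,S)$ using (14). The term $\|B\|_F^2-v_\rho(B,B)$ is nonnegative by (2). The terms containing $E$ total at most $CL\sqrt d$ in absolute value, again by (2). From (18)–(20),
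$$\|S\|_F^2-v_\rho(S,S)\ge\mu_0^2d\Big(1-\omega^\top\rho_0\omega-\frac{CL}{\mu_0\ell^{1/4}}-\frac{CL}{\mu_0^2\sqrt d}\Big).$$
Choose $\ell$, and then $d_0$, so that the last two terms total at most $\delta$. The left side is always nonnegative, so Assumption 1(b) holds for every $K\ge\mu_0^{-2}$.

### D.3 Assumption 1(c) and Assumption 2

A Gaussian vector $X\in\mathbb R^k$ with covariance at least $\mu^2I$ and arbitrary mean satisfies
$$\mathbb P(\|X\|\le\mu\sqrt k/10)\le e^{-k}.\tag{21}$$
Indeed, its density is at most $(2\pi\mu^2)^{-k/2}$, and a ball of radius $t$ has volume at most $(2\pi et^2/k)^{k/2}$.

**A fixed pair of isometries.** Put $S_0=B+\mu G$. Fix distinct $U,U'$ as in Assumption 1(c). Let $\Delta=(U-U')/\|U-U'\|$, and let $\theta$ be a unit vector with $\|\Delta\theta\|=1$. Define
$$X=\frac{(S_0[U]-S_0[U'])(\theta,\cdot,\cdot,\cdot)}{\|U-U'\|}.$$

The vectors $w=\Delta\theta$ and $f=(U+U')\theta/2$ are orthogonal. At most $d/16$ singular values of $U-U'$ exceed $1/10$. So there is a subspace $\mathcal Y$ of dimension at least $d/2-d/16-4\ge d/3$ on which $\|U-U'\|\le1/10$, and whose images under $U$ and $U'$ are orthogonal to $w$ and $f$.

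The restriction of $X$ to $\mathcal Y$ equals
$$\frac\mu2\big(G(w,U,U,U)+G(w,U',U',U')\big)$$
plus terms that depend only on $B$ and on the restriction of $G(f,\cdot,\cdot,\cdot)$ to $\{w,f\}^\perp$. Those terms are independent of the displayed one.

On $\{w,f\}^\perp$, the tensor $G(w,\cdot,\cdot,\cdot)$ is Gaussian with covariance $6I$ in the space of symmetric tensors. The least singular value of $U^{\otimes3}+U'^{\otimes3}$ on $\mathcal Y^{\otimes3}$ is at least $2-3/10$. So (21) applies with $k\ge(d/3)^3/6$, and
$$\mathbb P(\|X\|_F\le\mu_0/130)\le e^{-d^3/162}.\tag{22}$$

**Uniformity.** Changing one slot at a time writes $X$ as a sum of four terms. Each is $S_0$ evaluated on $\Delta$, three copies of $U$ or $U'$, and $\theta$. On the event $\|S_0\|_{\rm s}\le L$, this expression is $20L$-Lipschitz in $(U,U',\Delta,\theta)$, measured by the largest of the four norms.

For each $s$, the admissible tuples lie in a unit ball of dimension at most $4d^2$. They have a $\mu_0/(5200L)$-net consisting of admissible tuples, of size at most $(CL/\mu_0)^{4d^2}$. A union bound in (22) shows that, for large $d$ and with probability $1-O(e^{-d})$, every admissible tuple has $\|X\|_F\ge\mu_0/260$.

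Adding $E$ changes $X$ by at most $4\|E\|_{\rm s}=O(d^{-1/2})$. This proves Assumption 1(c) for $K\ge300/\mu_0$.

**No imitation.** Fix a unit $h\in\mathbb R^n$ and an isometry $U$ into the first $d$ coordinates. On $\{\theta:U\theta\perp h\}$, the tensor $S_0(h,U,U,U)$ is Gaussian with covariance $6\mu^2I$, so it satisfies (22). It is $4L$-Lipschitz in $(h,U)$. The same net argument gives Assumption 2 for $\kappa\le\mu_0/300$.

Since $\mu_0\ge\sigma^4/C$, the constants $K$ and $\kappa$ can be chosen from $\sigma$ alone. In particular, they do not depend on $\delta$ or $\ell$. This proves Theorem 3. ∎

### D.4 Laws with a Poincaré inequality

Let $z_0$ be centered and isotropic, with $\mathrm{Var}f(z_0)\le C_{\rm P}\,\mathbb E\|\nabla f(z_0)\|^2$ for all smooth $f$. For a symmetric order-three tensor $R$ with matrix slices $R_i$, put
$$f(z)=R(z,z,z)-3\sum_iz_i\,\mathrm{tr}R_i .$$
Then $\langle\mathrm{Cum}(z_0)(u,\cdot,\cdot,\cdot),R\rangle=\mathrm{Cov}(u^\top z_0,f(z_0))$ and $\partial_if=3(z^\top R_iz-\mathrm{tr}R_i)$. Two applications of the Poincaré inequality give
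$$\mathrm{Var}f(z_0)\le9C_{\rm P}\sum_i\mathrm{Var}(z_0^\top R_iz_0)\le36C_{\rm P}^2\|R\|_F^2 .$$
By Cauchy–Schwarz, $\|\mathrm{Cum}(z_0)\|_{\rm s}\le6C_{\rm P}$. ∎
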